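# Beyond All Orders in Slow Driving: An Action Principle for Minimum-Work Protocols under Limited Control

Claude

*Autonomous unpublished manuscript*

## Abstract

When the potential of an overdamped system can be shaped at will, the least excess work of a finite-time transformation is a geodesic action plus a relative entropy. With finitely many controls, the density usually leaves the equilibrium family and this formula becomes an approximation. We prove that its structure survives. For a smooth confining potential with finitely many bounded, nonredundant controls, there are a Lagrangian and a divergence on control space whose least action equals the globally minimal excess work up to $O(e^{-c\tau})$. Neither depends on the endpoints or on the duration $\tau$. The result holds for large $\tau$, provided the shortest friction-tensor paths between the endpoints avoid the limits of the control range. Apart from exponentially decaying end layers, every optimal protocol is then an orbit of this Lagrangian plus a counterdiabatic term. The geometry need not be Riemannian, and the Fisher metric in the counterdiabatic term is replaced by a tensor determined by the frequency-dependent friction. When the shortest path is unique and has nonconjugate endpoints, we also prove that the optimal protocol is unique for large $\tau$, and we find the exact $\tau^{-2}$ term of the minimal work.

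## 1. Introduction

How much of the geometry of optimal transport is left when an experimenter has only a few knobs to turn?

The problem is the following. A Brownian system starts in equilibrium in a potential $U_\lambda(x)$ with $\lambda=\lambda_i$. The controls must reach $\lambda_f$ at time $\tau$, and we seek the protocol that minimizes the mean work

$$W=\int_0^\tau \dot\lambda^\mu\int \partial_\mu U_\lambda\,\rho_t\,dx\,dt. \tag{1}$$

We write $W^*_{\rm ex}(\tau)$ for the infimum of $W-\Delta F$.

Schmiedl and Seifert solved this problem for harmonic traps and found jumps at both ends of the protocol [2]. Sivak and Crooks argued by linear response that slow optimal protocols are geodesics of a friction tensor $g$ [3]. Aurell et al. related the case of unrestricted potentials to optimal transport [4]. Zhong and DeWeese then identified $g$ with the transport metric on the equilibrium family [5]. Their result, the centerpiece of Zhong's thesis [1], leads to

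$$W^*_{\rm ex}=\min_{\gamma(0)=\lambda_i}\Big\{\int_0^\tau g(\dot\gamma,\dot\gamma)\,dt+D_{\rm KL}\big(\rho^{\rm eq}_{\gamma(\tau)}\,|\,\rho^{\rm eq}_{\lambda_f}\big)\Big\},\qquad \lambda^*=\gamma+h^{-1}g\,\dot\gamma, \tag{2}$$

where $h$ is the Fisher metric and the controls enter the potential affinely.

Equation (2) is exact when the controls can realize the transport solution. Usually they cannot. Tilting a double well, for example, produces densities that are not in equilibrium with any tilt. One is then left with Pontryagin's equations for the entire density [6]. The thesis looks for an exact geometry behind optimal protocols, and it asks what could be learned by joining their Riemannian and symplectic descriptions.

We know of no earlier counterpart of (2) for general limited control. Existing corrections expand the work of a given protocol in its speed [7–9] or its amplitude [10, 11]. The expansions in speed diverge on jumps, and their truncations can be unbounded below [9], so they do not determine the minimum. Recent geometric treatments of endpoint jumps [12] and of constrained control [13] base their geometry on an action that is quadratic in the velocity.

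Here we show that, for long durations and under the assumptions of Section 2, the density can be eliminated with exponentially small error. Both halves of (2) keep their form, with new ingredients that we compute to the first nontrivial order.

The method belongs to invariant manifold theory [14, 17]. Mielke showed that center manifolds inherit variational structure [15], and Fridman used slow manifolds to decompose finite-dimensional singularly perturbed control problems [16]. In our problem the state is infinite-dimensional, no slow variable is given, and the competing protocols may be arbitrarily fast. The key step is the substitution $\lambda=q+\dot q$. It accommodates the jumps and makes the work uniformly coercive in $\dot q$ near equilibrium. The proofs are in the Appendices.

## 2. Preliminaries

We set the temperature and mobility to one. The configuration space $X$ is $\mathbb R^d$ or a closed connected Riemannian manifold. The control set $\mathcal M$ has dimension $m$. It is the product of a compact convex body (linear controls) and a flat torus (angular controls), and either factor may be absent. We assume throughout:

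**(A1)** $U_\lambda(x)$ is smooth for $\lambda$ near $\mathcal M$. If $X=\mathbb R^d$, each derivative of $U$ in $(\lambda,x)$ grows at most polynomially in $x$, and $x\cdot\nabla U_\lambda\ge c|x|^2-C$, uniformly in $\lambda$.

**(A2)** On $\mathcal M$, the map $\lambda\mapsto\rho^{\rm eq}_\lambda$ is injective and has injective derivative.

The dependence on $\lambda$ need not be affine. We subtract the free energy from $U_\lambda$, so that $\rho_\lambda^{\rm eq}=e^{-U_\lambda}$ and $W=W_{\rm ex}$. We write $(\chi,a)=\int\chi a\,dx$, and $\langle\cdot\rangle$ for equilibrium averages.

The density obeys $\dot\rho=\mathcal L_\lambda\rho:=\nabla^2\rho+\nabla\cdot(\rho\nabla U_\lambda)$. A *protocol* is any measurable map $(0,\tau)\to\mathcal M$. Its work, including all jumps, is given by the first law:

$$W=(U_{\lambda_f},\rho_\tau)-(U_{\lambda_i},\rho_0)-\int_0^\tau(U_\lambda,\mathcal L_\lambda\rho_t)\,dt. \tag{3}$$

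Let $A=-\mathcal L^\dagger_\lambda$. It is self-adjoint and positive on the mean-zero functions in $L^2(\rho_\lambda^{\rm eq})$. For $v\in\mathbb R^m$, define the conjugate force and its mean-zero transport potential by

$$f_v=-v^\mu\partial_\mu U_\lambda,\qquad \phi_v=A^{-1}f_v.$$

The Fisher metric, the friction tensor and the frequency-dependent friction are

$$h(v,v)=\langle f_v^2\rangle,\qquad g(v,v)=\langle f_v\phi_v\rangle=\langle|\nabla\phi_v|^2\rangle,$$

$$\hat g(\omega)(v,v)=\int_0^\infty\langle f_ve^{-tA}f_v\rangle\cos\omega t\,dt=\Big\langle f_v\,\frac{A}{A^2+\omega^2}f_v\Big\rangle .$$

Let $\mathcal T$ be the $g$-distance from $\lambda_i$ to $\lambda_f$ within $\mathcal M$. We call $(\lambda_i,\lambda_f)$ an *interior pair* if every shortest path between them, endpoints included, avoids $\partial\mathcal M$. This always holds on a torus. For a single linear control it holds whenever both endpoints are interior.

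## 3. An action principle on control space

Our first main result is the limited-control counterpart of (2). An *orbit* of a Lagrangian is a solution of its Euler–Lagrange equation.

**Theorem 1.** *Assume (A1) and (A2), and fix an integer $r\ge6$. There are $c>0$ and $C^r$ functions $L(\gamma,v)$, $D(\gamma,\lambda)$ and $\eta(\gamma,v)$, independent of the duration and the endpoints, with the following properties.*

*The Lagrangian $L$ is uniformly convex in $v$, is comparable to $g(v,v)$, and equals $g(v,v)+O(|v|^3)$. The divergence $D\ge0$ vanishes exactly on the diagonal, where its Hessian $k$ in $\lambda$ is positive definite.*

*(a) For every interior pair and all sufficiently large $\tau$, an optimal protocol exists, and*

$$W^*_{\rm ex}(\tau)=\min_{\gamma(0)=\lambda_i}J[\gamma]+O(e^{-c\tau}),\qquad J[\gamma]=\int_0^\tau L(\gamma,\dot\gamma)\,dt+D(\gamma(\tau),\lambda_f). \tag{4}$$

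*The minimum is over absolutely continuous paths in $\mathcal M$.*

*(b) In the setting of (a), every optimal protocol satisfies, almost everywhere,*

$$\lambda^*(t)=\gamma(t)+\eta(\gamma(t),\dot\gamma(t))+O\Big(\frac{e^{-ct}+e^{-c(\tau-t)}}{\tau}\Big), \tag{5}$$

*where $\gamma$ is an orbit of $L$ with $\gamma(0)=\lambda_i$ and $J[\gamma]=\min J+O(e^{-c\tau})$.*

*(c) Let $\mathcal M$ be a torus. Consider the work per period in the periodic steady state, at fixed period. Its sufficiently slow $C^1$ stationary protocols are exactly those of the form $\gamma+\eta(\gamma,\dot\gamma)$ with $\gamma$ a slow periodic orbit of $L$. Their work per period is $\oint L\,dt$, with no error term.*

The threshold duration and the implied constants may depend on the endpoints. The infimum defining $W^*_{\rm ex}$ is over all measurable protocols, so slowness of the optimum is a conclusion of the theorem.

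## 4. Geodesic-counterdiabatic protocols under limited control

Our second main result identifies the leading terms of $L$, $D$ and $\eta$. Define

$$\Sigma=gk^{-1}g,\qquad \mathcal C(v)=\tfrac12\langle f_v\phi_v^2\rangle=\langle\phi_v|\nabla\phi_v|^2\rangle .$$

Let $\phi_v^\perp$ be the component of $\phi_v$ that is orthogonal, in $L^2(\rho^{\rm eq}_\lambda)$, to all the conjugate forces. It is the part of the transport potential that the controls cannot supply.

**Theorem 2.** *The functions in Theorem 1 can be chosen so that*

$$\eta(\gamma,v)=k^{-1}g\,v+O(|v|^2), \tag{6}$$

$$L(\gamma,v)=g(v,v)-\mathcal C(v)+(\nabla^g_v\Sigma)(v,v)+O(|v|^4), \tag{7}$$

*where $\nabla^g$ is the Levi-Civita connection of $g$. At each point, $k$ is determined by $\hat g(\cdot)$ and satisfies*

$$\operatorname{tr}(k^{-1}g)=\frac1\pi\int_0^\infty\ln\frac{\det g}{\det\hat g(\omega)}\,\frac{d\omega}{\omega^2}, \tag{8}$$

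$$\tfrac12\langle(\phi_v^\perp)^2\rangle\;\le\;(\Sigma-gh^{-1}g)(v,v)\;\le\;\langle(\phi_v^\perp)^2\rangle . \tag{9}$$

*Hence $k\preceq h$, with equality if and only if the span of the conjugate forces is invariant under $A$.*

The counterdiabatic rule of (2) therefore survives with $k$ in place of $h$. For a single control, (8) gives $k$ explicitly in terms of an equilibrium force autocorrelation.

**Theorem 3.** *Assume (A1) and (A2). Let an interior pair be joined by a unique shortest geodesic $\bar\gamma:[0,1]\to\mathcal M$, whose endpoints are not conjugate. For large $\tau$ the optimal protocol is unique up to null sets. Moreover, $W^*_{\rm ex}$ has an asymptotic expansion to all orders in $1/\tau$, beginning with*

$$W^*_{\rm ex}=\frac{\mathcal T^2}{\tau}-\frac1{\tau^2}\Big[\Sigma(\bar\gamma',\bar\gamma')\big|_{0}+\Sigma(\bar\gamma',\bar\gamma')\big|_{1}+\int_0^1\mathcal C(\bar\gamma')\,ds\Big]+O(\tau^{-3}). \tag{10}$$

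The two $\Sigma$ terms are savings made at the ends of the protocol. The cubic term changes sign when the endpoints are exchanged.

We can now measure the error in (2). The $\tau^{-2}$ coefficient of its right side is $-2(gh^{-1}g)(\bar\gamma',\bar\gamma')|_1$. Take $\lambda_i$ interior and $\lambda_f=\lambda_i+\varepsilon v$. By (9) and (10), this coefficient exceeds the true one by at least

$$\varepsilon^2\langle(\phi_v^\perp)^2\rangle+O(\varepsilon^3).$$

Thus (2) already fails at order $\tau^{-2}$ wherever the conjugate forces do not span an $A$-invariant space.

In that case the error term in (4) cannot vanish for all durations either. If it did, the limit $\tau\to0$ would give $D=D_{\rm KL}$ near the diagonal, and so $k=h$.

## 5. Examples

**Harmonic traps.** The conjugate force is an eigenfunction of $A$, so $k=h$. For $U_\lambda=(x-\lambda)^2/2$ we have $g=\Sigma=1$ and $\mathcal C=0$. Equation (10) then agrees with the exact value $(\lambda_f-\lambda_i)^2/(\tau+2)$ of [2].

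For variable stiffness, use the standard deviation $\sigma$ as coordinate. Then $g=1$, $\Sigma=\sigma^2/2$ and $\mathcal C(v)=\sigma v^3$. The two cubic terms in (7) cancel, in agreement with (2).

**Linearly biased double well.** Take $U_\lambda=E_0[(x^2-1)^2/4-\lambda x]$, the main anharmonic example of [1]. Let $\mathcal M$ be any compact interval containing $\lambda_i$ and $\lambda_f$ in its interior. All three theorems apply.

The conjugate force is linear in $x$, while $Ax=U_\lambda'$ is cubic. Hence $k<h$ at every tilt and every barrier height. The counterdiabatic coefficient is

$$\frac gk=\frac1\pi\int_0^\infty\ln\frac{g}{\hat g(\omega)}\,\frac{d\omega}{\omega^2}\;>\;\frac gh .$$

**A rotating ratchet.** On the circle, take

$$U_\lambda(x)=E_0[\sin(x-\lambda)+2\sin2(x-\lambda)].$$

By symmetry, $g$, $\Sigma$ and $\mathcal C$ do not depend on $\lambda$. At $\lambda=0$,

$$f_1=E_0(\cos x+4\cos2x),\qquad \phi_1=E_0(\cos x+\cos2x)+O(E_0^2).$$

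So $\mathcal C(1)=\frac34E_0^3+O(E_0^4)$, which is nonzero for small $E_0>0$. For a displacement $\Delta$ with $|\Delta|<\pi$,

$$W^*_{\rm ex}=\frac{g\Delta^2}{\tau}-\frac{2\Sigma\Delta^2+\mathcal C(1)\Delta^3}{\tau^2}+O(\tau^{-3}).$$

Suppose (4) held with a Riemannian Lagrangian and some nondegenerate divergence. The metric would have to be $g$, and the $\tau^{-2}$ coefficient at fixed $\lambda_f$ would be even in $\Delta$. It is not, so no Riemannian metric can take the place of $L$.

## 6. Discussion

At long durations, the Pontryagin equations of [6] reduce to a Hamiltonian system with $m$ degrees of freedom. Friction geodesics are its low-energy limit. At energy $E>0$, Maupertuis' principle makes its orbits geodesics of the Finsler metric $\min_{s>0}s\,[L(\gamma,v/s)+E]$. The ratchet shows that this geometry can distinguish a path from its reverse.

The theorems do not describe durations shorter than the relaxation times, and we have not estimated the threshold duration or the rate $c$. The full Lagrangian is defined by a convergent construction, and only the terms in Theorem 2 are computed here. Underdamped dynamics would need a further idea, because Lemma 2 below uses the overdamped behavior $\hat g(\omega)\asymp\omega^{-2}$ at high frequency.

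## Appendix A. Extension and uniform mixing

We first remove the boundary of $\mathcal M$. Place $\mathcal M$ in a flat torus $\mathbb T$ of dimension $m$, and fix $\lambda_0\in\mathcal M$. Choose:

- a cutoff $\vartheta$ with values in $[0,1]$, equal to 1 near $\mathcal M$ and supported where (A1) holds;
- a smooth $\vartheta_0\ge0$ that vanishes exactly on $\mathcal M$;
- an embedding $\iota:\mathbb T\to\mathbb R^{2m}$, and set $\vartheta_j=\vartheta_0\iota_j$;
- functions $\chi_1,\chi_2,\ldots\in C_c^\infty(X)$ whose gradients are orthonormal in $L^2(\rho^{\rm eq}_{\lambda_0})$.

The map $(\vartheta_0,\dots,\vartheta_{2m})$ is an immersion off $\mathcal M$. Replace $U_\lambda$ by

$$\vartheta U_\lambda+(1-\vartheta)U_{\lambda_0}+\sum_{j=0}^{2m}\vartheta_j\chi_{l+j},$$

and normalize again. As $l\to\infty$, the $\nabla\chi_{l+j}$ become orthogonal to the $\lambda$-derivatives of the gradient of the first two terms, uniformly in $\lambda$. So for large $l$ we have $f_v\ne0$ for all $v\neq0$, everywhere on $\mathbb T$.

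The new family satisfies (A1) and is unchanged on $\mathcal M$. We work with it from now on. The constraint $\lambda\in\mathcal M$ returns in Appendix E.

A *relaxed protocol* is a measurable family of probability measures $\mu_t$ on the controls, with generator $\int\mathcal L_\lambda\,\mu_t(d\lambda)$. Let $P(t,s)$ be its propagator. On $\mathbb R^d$ put

$$\|a\|_{(j)}=\max_{|\alpha|\le j}\,\sup_x\,(1+|x|)^j|\partial^\alpha a|.$$

On closed $X$, use the $C^j$ norm.

**Lemma 1.** *There is $\kappa_0>0$, and for each $j$ there are $j'$ and $C$, such that $\|P(t,s)a\|_{(j)}\le C\|a\|_{(j')}$ for every relaxed protocol. If $\int a=0$, the bound has the extra factor $e^{-\kappa_0(t-s)}$.*

*Proof.* On $\mathbb R^d$, let $w_l=(1+|x|^2)^l$. Assumption (A1) gives $\mathcal L_\lambda^\dagger w_l\le-c_lw_l+C_l$. Hence $\int w_l|Pa|\le C\int w_l|a|$.

The drifts are uniformly bounded on balls. By the parabolic Harnack inequality [19], the unit-time transition kernels started in any fixed ball dominate a common nonzero measure.

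We use Harris' theorem in the form of [18]: such drift and minorization bounds make a Markov kernel a strict contraction on zero-mass measures, in a norm equivalent to $\int w_1|a|$. The norm and the contraction factor depend only on those bounds. The theorem therefore applies to each unit step, and $\int|Pa|$ decays exponentially when $\int a=0$. The inequality

$$\Big(\int w_l|Pa|\Big)^2\le\int w_{2l}|Pa|\int|Pa|$$

gives one decay rate for all $l$.

Finally, apply interior parabolic estimates [19] on cylinders of radius $(1+|x|)^{-l}$, with $l$ large enough that the rescaled drift and its needed $x$-derivatives are bounded. These estimates hold up to the initial time for smooth data. They bound each spatial derivative by the local $L^1$ norm and the data, losing only a power of $1+|x|$. On closed $X$ the same proof works without weights. ∎

The same estimates, applied to $\phi_v=\int_0^\infty e^{-tA}f_v\,dt$, show that $\phi_v$ is smooth in $(\lambda,x)$ with derivatives of polynomial growth.

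## Appendix B. Filtered variables and coercivity

Consider a protocol that is continuous on $I=[t_-,t_+]$, with jumps allowed from $\lambda_i$ and to $\lambda_f$. Lift the controls to $\mathbb R^m$, and define $q,u,u_*,a$ by

$$\lambda=q+u,\qquad \dot q=u,\qquad q(t_-)=\lambda_i,\qquad \lambda_f=q(t_+)+u_*,\qquad \rho=\rho_q^{\rm eq}+a .$$

Then

$$\dot a=\mathcal L_{q+u}a+B,\qquad a(t_-)=0,\qquad B=\mathcal L_{q+u}\rho^{\rm eq}_q-\rho^{\rm eq}_qf_u. \tag{11}$$

Differentiating $(U_q,\rho)$ turns (3) into

$$W=\int_I\ell\,dt+\Phi,\qquad \ell=(\Gamma,\rho^{\rm eq}_q+a),\qquad \Phi=(U_{q+u_*}-U_q,\rho_q^{\rm eq}+a)\big|_{t_+}, \tag{12}$$

where $\Gamma=\mathcal L^\dagger_{q+u}(U_q-U_{q+u})-f_u$.

Define the costate $b$, a functional on zero-mass densities, by

$$-\dot b=\mathcal L^\dagger_{q+u}b+\Gamma,\qquad b(t_+)=U_{q+u_*}-U_q. \tag{13}$$

Put $G(q,u,a,b)=\ell+(b,\mathcal L_{q+u}a+B)$. Varying $u$ at fixed $\lambda_i,\lambda_f$ shows that the protocol is stationary exactly when there is a function $p$ with

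$$\dot q=u,\qquad \dot p=\partial_qG,\qquad \partial_uG=p,\qquad \partial_{u_*}\Phi-\partial_q\Phi=p(t_+). \tag{14}$$

Along solutions, $E=p\cdot u-G$ is constant. For a $C^1$ family of solutions, differentiating $\ell=G-(b,\dot a)$ in the parameters gives

$$d\int_{t_1}^{t_2}\ell\,dt=\theta_{t_2}-\theta_{t_1},\qquad \theta_t=p\cdot dq-(b,da). \tag{15}$$

Let $\hat I$ be $I$ with one extra point $*$, of unit mass, located at time $t_+$. We regard $(u,u_*)$ as a single function $u$ on $\hat I$, and also write $(\cdot,\cdot)$ for the inner product of $L^2(\hat I)$.

Equations (11)–(13) define $a$, $b$ and $W$ for arbitrary continuous $q$ and $u$, even when $\dot q\ne u$. The gradient of $W$ in $u$ is $(\partial_uG,\partial_{u_*}\Phi)$. To first order in $u$,

$$B=\rho_q^{\rm eq}(A-1)f_u,\qquad \Gamma=-(A+1)f_u .$$

At $a=0$, we have $\ell=\langle|\nabla(U_{q+u}-U_q)|^2\rangle$, and $\Phi$ is a relative entropy. Lemma 1, Duhamel's formula and Young's inequality therefore give

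$$W=\tfrac12(u,\mathcal K[q]u)+O(\|u\|_\infty\|u\|_2^2). \tag{16}$$

The operator $\mathcal K[q]$ has two parts. The first is multiplication by a uniformly positive matrix, equal to $2\langle f_\mu Af_\nu\rangle$ on $I$ and to $h$ at $*$. The second is a symmetric integral operator whose kernel for $s<t$ is

$$-\big((A+1)f_\mu|_t,\;P(t,s)\,\rho^{\rm eq}_q(A-1)f_\nu|_s\big)=O(e^{-\kappa_0|t-s|}).$$

Here $P$ is the propagator of the path $q$, and $f_\mu$ replaces $(A+1)f_\mu$ when $t=*$.

The last two equations in (14) now read

$$\mathcal K[q]u+N[q,u]=p,$$

and both $N$ and $\partial_qG$ vanish to second order at $u=0$.

Suppose $q$ is constant. Extend $u$ by zero before $t_-$ and by $u_*e^{-(t-t_+)}$ after $t_+$. This tail reproduces the terms at $*$, because

$$\frac A2-\frac{A^2-1}{2(A+1)}=\frac12,\qquad \frac{A^2-1}{A+1}=A-1 .$$

Since $A-\frac{(A^2-1)A}{A^2+\omega^2}=\frac{(1+\omega^2)A}{A^2+\omega^2}$, Plancherel's theorem gives

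$$(u,\mathcal Ku)=\int 2(1+\omega^2)\,\hat u^*\hat g(\omega)\hat u\,\frac{d\omega}{2\pi}. \tag{17}$$

The symbol equals $2g$ at $\omega=0$. At every frequency it is at least $2\hat g(1)\succ0$, because $(1+\omega^2)(1+A^2)\ge A^2+\omega^2$.

**Lemma 2.** *There are positive constants $\epsilon_0,c_0,C_0$ and $\kappa\le\kappa_0/4$, independent of $I$, with the following property. If $\operatorname{Lip}q\le\epsilon_0$, then $\mathcal K[q]\ge c_0$ on $L^2(\hat I)$, $\mathcal K[q]$ is invertible on continuous functions, and*

$$|u(t)|\le C_0\sup_se^{-\kappa|t-s|}\,|\mathcal Ku(s)|. \tag{18}$$

*Proof.* Take a smooth partition $\sum\chi_j^2=1$ into windows of length $\varrho$. We have $1-\sum\chi_j(t)\chi_j(s)=O(|t-s|^2/\varrho^2)$. Hence

$$(u,\mathcal Ku)=\sum_j(\chi_ju,\mathcal K\chi_ju)+O(\varrho^{-2})\|u\|_2^2 .$$

By Duhamel's formula, freezing $q$ on a window changes the operator there by $O(\epsilon_0\varrho)$. Choose $\varrho$ large and then $\epsilon_0$ small. Coercivity follows from (17).

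For (18) we use the Combes–Thomas argument [20]. Conjugation by $e^{-2\kappa|\cdot-t|}$ changes $\mathcal K$ by $O(\kappa)$ in norm. For small $\kappa$, therefore,

$$\|e^{-2\kappa|\cdot-t|}u\|_2\le C\|e^{-2\kappa|\cdot-t|}\mathcal Ku\|_2 .$$

Solving for the multiplication part of $\mathcal K$ gives

$$|u(t)|\le C|\mathcal Ku(t)|+C\|e^{-2\kappa|\cdot-t|}u\|_2 .$$

It also shows that $u$ is continuous whenever $\mathcal Ku$ is. The two inequalities give (18). ∎

## Appendix C. Eliminating the density

Put $n=2r+6$. Write $u=\epsilon\tilde u$, and scale $p,a,b$ in the same way. Let $y=(q,\tilde p)$. Choose a smooth, compactly supported $\varpi:\mathbb R^m\to\mathbb R^m$ that is the identity on the unit ball and satisfies $|\varpi|\le2$. On $I=[-S,T]$, consider

$$y(t)=y_0+\epsilon\int_0^t\mathcal F\,ds,\qquad \tilde u=\mathcal K[q]^{-1}\big(\varpi(\tilde p)-\epsilon\mathcal N\big), \tag{19}$$

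where $\mathcal F=(\tilde u,\epsilon^{-2}\partial_qG)$ and $\mathcal N=\epsilon^{-2}N$. If $|\tilde p|\le1$ throughout, this is (14). In this appendix, constants do not depend on $\epsilon$, $S$, $T$ or $y_0$.

**Lemma 3.** *For small $\epsilon$, (19) has exactly one solution with $|\tilde u|\le3C_0$. Let $Z_{S,T}(y_0)$ be its value $(\tilde u,\tilde a,\tilde b)$ at $t=0$. These maps are bounded in $C^{n/2}$ and have limits as $S$, $T$ or both tend to infinity, with*

$$\|Z_{S,T}-Z_{\infty,T}\|_{C^{n/2}}\le Ce^{-\kappa S/2},\qquad \|Z_{S,T}-Z_{S,\infty}\|_{C^{n/2}}\le Ce^{-\kappa T/2}. \tag{20}$$

*When $T=0$, the first estimate also holds for $\tilde u_*$. Any solution on the whole line with $|\tilde u|\le3C_0$ and bounded $a,b$ satisfies $(\tilde u,\tilde a,\tilde b)=Z_{\infty,\infty}(y)$.*

Here $b$ is measured in the dual of a sufficiently high norm $\|\cdot\|_{(j)}$, and $a$ in a still higher one.

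*Proof.* **Fading memory.** By (11) and (13), $a(t)$ and $b(t)$ are integrals of propagators acting on zero-mass densities. Differentiating them with respect to the path $(q,u)$ either differentiates an end factor or inserts a derivative of $\mathcal L$ at an intermediate time. Both operations preserve zero mass, so Lemma 1 applies to every propagator.

Let $\mathcal G$ be any of $\tilde a$, $\tilde b$, $\mathcal F$, $\mathcal N$ or $\mathcal K\tilde u$. On $|\tilde u|\le3C_0$, it follows that $\mathcal G$ is bounded and that, for $j\le n+1$,

$$|D^j\mathcal G(t)[z_1,\dots,z_j]|\le C\int_0^\infty e^{-\kappa_0\varrho/2}\prod_i\sup_{|s-t|\le\varrho}|z_i(s)|\,d\varrho .$$

The negative powers of $\epsilon$ cancel by Taylor's formula.

We now use a scale of weighted norms, as in [17]. Set $\|z\|_\alpha=\sup_te^{-\alpha|t|}|z(t)|$. If $\alpha_i\ge0$ and $\sum\alpha_i\le\kappa$, then

$$\|D^j\mathcal G[z_1,\dots,z_j]\|_{\sum\alpha_i}\le C\prod_i\|z_i\|_{\alpha_i}. \tag{21}$$

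By (18), $\mathcal K^{-1}$ has norm at most $C_0$ for $0\le\alpha\le\kappa$. Integration from $0$ has norm at most $1/\alpha$.

**Existence and uniqueness.** Let $\Theta$ be the map defined by the right sides of (19). For small $\epsilon$ it preserves the closed convex set

$$\{\operatorname{Lip}q\le3C_0\epsilon,\ |\tilde u|\le3C_0\}.$$

For $\kappa/n\le\alpha\le\kappa$, its first component has Lipschitz constant $O(\epsilon)$. Its second component has Lipschitz constants $C_1$ in $y$ and $O(\epsilon)$ in $\tilde u$. So $\Theta$ contracts by a factor $\frac12$ in each norm $\|y\|_\alpha+\|\tilde u\|_\alpha/(4C_1)$.

**Derivatives.** The interval $I$ is compact, so the implicit function theorem makes the fixed point $z$ a $C^n$ function of $y_0$. Differentiate $z=\Theta z$ a total of $j$ times. For $j\ge2$, this expresses $(1-D\Theta)\partial^jz$ as a sum of multilinear terms in lower derivatives whose orders add to $j$. Induction with (21) gives $\|\partial^jz\|_{j\kappa/n}\le C$ for $1\le j\le n$. Thus $Z_{S,T}$ is bounded in $C^n$.

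**Moving an endpoint.** Let $z'$ solve the problem on a larger interval, or on $\mathbb R$, with the same $y_0$. Restrict it to $I$, setting $u_*=0$ if the right endpoint moved.

The values of $\tilde a$ and $\tilde b$ computed on $I$ differ from those of $z'$ by $O(e^{-\kappa_0|t-t_\pm|})$, where $t_\pm$ is a moved endpoint. Each moved endpoint therefore contributes $O(e^{-\kappa|t_\pm|})$ to $\|\Theta z'-z'\|_\kappa$, and hence to $\|z-z'\|_\kappa$.

This proves convergence in $C^0$ at rate $\kappa$, and also the last assertion. The interpolation inequality $\|\cdot\|_{C^{n/2}}^2\le C\|\cdot\|_{C^0}\|\cdot\|_{C^n}$ gives (20). ∎

### The two end layers

Let $z^\tau(t;\zeta)$ denote the solution on $[0,\tau]$ with $y(0)=\zeta$. By uniqueness, its fast variables $(\tilde u,\tilde a,\tilde b)$ equal $Z_{t,\tau-t}(y(t))$. So $y$ solves an ordinary differential equation

$$\dot y=\epsilon F_{t,\tau-t}(y),$$

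where $F_{S,T}$ obeys the same bounds as $Z_{S,T}$.

Define three flows, each started at time $0$:

- $\Lambda_t$ is the flow of $\epsilon F_{\infty,\infty}$;
- $\Lambda_t^-$, for $t\ge0$, is the flow of $\epsilon F_{t,\infty}$;
- $\Lambda_t^+$, for $t\le0$, is the flow of $\epsilon F_{\infty,-t}$.

By Gronwall's inequality, their derivatives are $O(e^{C\epsilon|t|})$. By (20),

$$\frac d{dt}\,\Lambda_{-t}\circ\Lambda_t^\mp=O\big(\epsilon\, e^{-(\kappa/2-C\epsilon)|t|}\big)\quad\text{in }C^{r+2}.$$

So the limits $\Omega^\mp=\lim_{t\to\pm\infty}\Lambda_{-t}\circ\Lambda_t^\mp$ exist. They are $O(\epsilon)$-close to the identity in $C^{r+2}$, and are therefore diffeomorphisms.

Put $\psi_t=(\Omega^-)^{-1}\Lambda_t\Omega^-$, and define three families of solutions:

| Solution | Times | Slow variables | Fast variables |
|---|---|---|---|
| $z^-(t;\zeta)$ | $t\ge0$ | $\Lambda_t^-\zeta$ | $Z_{t,\infty}$ |
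| $z^0(t;\zeta)$ | $t\in\mathbb R$ | $\Lambda_t\Omega^-\zeta$ | $Z_{\infty,\infty}$ |
| $z^+(t;\zeta)$ | $t\le0$ | $\Lambda_t^+(\Omega^+)^{-1}\Omega^-\zeta$ | $Z_{\infty,-t}$ |

Each is a limit of solutions on finite intervals. At $t=0$, the family $z^-$ satisfies the initial condition, and $z^+$ satisfies the terminal conditions. Also, $z^0(t;\zeta)=z^0(0;\psi_t\zeta)$.

Equation (20) and Gronwall's inequality give the following estimates in $C^{r+1}$ with respect to $\zeta$, with $c>0$ independent of small $\epsilon$:

$$\begin{aligned}
z^\mp(t;\zeta)-z^0(t;\zeta)&=O(e^{-c|t|}),\\
z^\tau(t;\zeta)-z^-(t;\zeta)&=O(e^{-c\tau})&&(t\le\tau/2),\\
z^\tau(t;\zeta)-z^+(t-\tau;\psi_\tau\zeta)&=O(e^{-c\tau})&&(t\ge\tau/2).
\end{aligned}\tag{22}$$

For the third line, first compare both solutions with $z^0$ at $t=\tau/2$, using the first two lines.

We now fix $\epsilon$ so small that the growth rates $C\epsilon$ are negligible beside $c$. We return to unscaled variables, and decrease $c$ when needed.

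## Appendix D. Construction of the action

Write $\zeta=(\gamma,\xi)$.

**Removing the cutoff.** If $p=0$ initially, uniqueness shows that the solution is constant, with $u=a=b=0$. Since $\dot p=O(|p|^2)$, it follows that

$$\Omega^\mp(\gamma,\xi)=\big(\gamma+O(|\xi|),\ \xi+O(|\xi|^2)\big).$$

Linearizing at $p=0$ gives $\mathcal Ku=p$ with $q$ and $p$ constant. By (17) and (18), along $z^0$,

$$u=\tfrac12g^{-1}p+O(|p|^2),\qquad a=\rho_q^{\rm eq}(f_u-\phi_u)+O(|p|^2).$$

Substitution gives $G=g(u,u)+O(|p|^3)$, and so

$$E=\tfrac14g^{-1}(p,p)+O(|p|^3).$$

For small $\xi$, conservation of $E$ keeps $|p|\asymp|\xi|$ along $z^0$ for all time. By (22), the other families stay within $O(|\xi|)$ of $z^0$. None of them meets the cutoff, so (14) and (15) apply to all of them.

**The Lagrangian.** Let $\lambda^+(\zeta)=q(0)+u_*$ be the final control value of $z^+$. Define the costs of the two layers by

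$$R^-=\int_0^\infty[\ell(z^-)-\ell(z^0)]\,dt,\qquad R^+=\Phi(z^+)+\int_{-\infty}^0[\ell(z^+)-\ell(z^0)]\,dt.$$

By (22) these are $C^{r+1}$ functions of $\zeta$, and $\theta_t(z^\mp)-\theta_t(z^0)\to0$ as $|t|\to\infty$. The boundary conditions give

$$\theta_0(z^-)=\xi\cdot d\gamma,\qquad d\Phi=\partial_{u_*}\Phi\cdot d\lambda^+-\theta_0(z^+).$$

Hence (15) yields

$$dR^-=\theta_0(z^0)-\xi\cdot d\gamma,\qquad dR^+=\partial_{u_*}\Phi\cdot d\lambda^+-\theta_0(z^0). \tag{23}$$

Let dots denote derivatives along $\psi_t$, and set $\bar\ell=\ell(z^0(0;\zeta))-\dot R^-$. Equations (15) and (23) give

$$d\bar\ell=\dot\xi\cdot d\gamma+\xi\cdot d\dot\gamma.$$

Thus $H=\xi\cdot\dot\gamma-\bar\ell$ satisfies $dH=\dot\gamma\cdot d\xi-\dot\xi\cdot d\gamma$. In other words, $\psi_t$ is the Hamiltonian flow of $H$.

Since $\dot\gamma=\frac12g^{-1}\xi+O(|\xi|^2)$, we can use $(\gamma,\dot\gamma)$ as coordinates near $\xi=0$. Define

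$$L(\gamma,\dot\gamma)=\bar\ell,\qquad \gamma+\eta(\gamma,\dot\gamma)=(q+u)\big|_{z^0(0;\zeta)} .$$

Then $L$ is the Legendre transform of $H$, and $L=g(v,v)+O(|v|^3)$. Cutting off $L-g$ at a sufficiently small speed extends $L$ to a uniformly convex function comparable to $g$. Extend $\eta$ by a cutoff as well.

By (22), the protocol of $z^\tau(\cdot;\zeta)$ has final value

$$\lambda^+(\psi_\tau\zeta)+O(e^{-c\tau}), \tag{24}$$

where the error is also small in $C^1$. Its work is

$$\int_0^\tau L(\gamma,\dot\gamma)\,dt+(R^-+R^+)(\psi_\tau\zeta)+O(e^{-c\tau}). \tag{25}$$

**The linearized problem.** To express $R^-+R^+$ as a divergence, we must show that $M=\partial_\xi\lambda^+(\gamma,0)$ is positive definite.

Put $v=\frac12g^{-1}\xi$. The derivative of $z^\tau$ at $(\gamma,0)$ in the direction $\xi$ solves $\mathcal Ku=\xi$, with constant $q=\gamma$. This integral equation shows that $u$ is $C^1$ on $[0,\tau]$. Extend $u$ as in (17), and let $\nu=u+\dot u$ be the distributional derivative of the linearized protocol.

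The map $u\mapsto\nu$ is a bijection from $L^2(\hat I)$ onto the $H^{-1}$ distributions supported in $[0,\tau]$. It satisfies $(u,\xi)=\xi\cdot\nu(\mathbb R)$, and by (17),

$$(u,\mathcal Ku)=\mathcal E(f_\nu),\qquad \mathcal E(\sigma):=\iint\big\langle\sigma(dt)\,e^{-|t-s|A}\sigma(ds)\big\rangle\ge0 .$$

Our $\nu$ is therefore the unique maximizer of $2\xi\cdot\nu(\mathbb R)-\mathcal E(f_\nu)$. The maximum equals $\xi\cdot\nu(\mathbb R)$, and the map $\xi\mapsto\nu(\mathbb R)$ is symmetric.

By (24),

$$\nu(\mathbb R)=\tau v+M\xi+o(1).$$

So $M$ is symmetric and is determined by $\hat g$. The maximum equals $2\tau g(v,v)+4(gMg)(v,v)+o(1)$.

Now introduce the function-valued measure

$$\sigma_*=f_v\,1_{[0,\tau]}\,dt+\phi_v(\delta_0+\delta_\tau).$$

Direct integration gives $e^{-|\cdot|A}*\sigma_*=2\phi_v$ on $[0,\tau]$. Completing the square, for any measure $\nu$ on $[0,\tau]$,

$$2\xi\cdot\nu(\mathbb R)-\mathcal E(f_\nu)=2\tau g(v,v)+4\langle\phi_v^2\rangle-\mathcal E(f_\nu-\sigma_*).$$

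Dropping the last term bounds the maximum from above. For a lower bound, choose $\nu$ with $f_\nu=\sigma_*-\phi_v^\perp(\delta_0+\delta_\tau)$. Then $\mathcal E(f_\nu-\sigma_*)\to2\langle(\phi_v^\perp)^2\rangle$. Hence

$$\langle\phi_v^2\rangle-\tfrac12\langle(\phi_v^\perp)^2\rangle\le(gMg)(v,v)\le\langle\phi_v^2\rangle. \tag{26}$$

In particular, $M\succ0$.

**The divergence.** It follows that $(\gamma,\xi)\mapsto(\gamma,\lambda^+)$ maps a neighborhood of $\{\xi=0\}$ diffeomorphically onto a neighborhood of the diagonal. Define

$$D(\gamma,\lambda^+)=R^-+R^+.$$

This function vanishes on the diagonal, and (23) gives

$$\partial_\gamma D(\gamma,\lambda^+)=-\xi. \tag{27}$$

Its Hessian on the diagonal is therefore $k=M^{-1}$. Keep $D$ unchanged near the diagonal, and extend it to be positive elsewhere.

## Appendix E. Global optimality: proof of Theorem 1

We first record a consequence of (17) and the decay of the kernel. Let $u(t)=\tau^{-1}\chi(t/\tau)$ with $\chi$ smooth, and let $u_*=0$. If $\tau\to\infty$ and $\operatorname{Lip}q\to0$, then uniformly

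$$\mathcal K[q]u=2g_qu+o(\tau^{-1})+O\big(\tau^{-1}e^{-\kappa_0\min(t,\tau-t)}\big). \tag{28}$$

The last term can be dropped if $\chi\in C_c^\infty(0,1)$.

**Step 1: an upper bound.** Let $q$ traverse a shortest geodesic at constant speed. Since the pair is interior, $q+\dot q\in\mathcal M$ for large $\tau$. Equations (16) and (28) give

$$W^*_{\rm ex}\le(\mathcal T^2+o(1))/\tau. \tag{29}$$

**Step 2: relaxed minimizers.** Extend (3) to relaxed protocols on $\mathcal M$ by averaging its integrand over $\mu_t$. These protocols form a weakly compact set. Lemma 1 and the Arzelà–Ascoli theorem show that the density, and hence the work, depends continuously on the protocol. So a relaxed minimizer $\mu$ exists.

Extend $\mu$ by $\lambda_i$ for $t<0$ and by $\lambda_f$ for $t>\tau$. For zero-mass $a$, define

$$(V_t,a)=-\int_t^\infty\!\!\int\big(U_\lambda,\mathcal L_\lambda P(s,t)a\big)\,\mu_s(d\lambda)\,ds.$$

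Then $V_\tau=U_{\lambda_f}$ modulo constants. If $\mu'$ is another relaxed protocol, with density $\rho'$, differentiating $(V_t,\rho'_t-\rho_t)$ gives

$$W[\mu']-W[\mu]=\int_0^\tau\!\!\int(V_t-U_\lambda,\mathcal L_\lambda\rho'_t)\,(\mu'_t-\mu_t)(d\lambda)\,dt.$$

Let $\mu'$ tend to $\mu$ along a segment. We obtain Pontryagin's condition: for almost every $t\in(0,\tau)$, the measure $\mu_t$ is supported on the minimizers in $\mathcal M$ of

$$\lambda\mapsto(V_t-U_\lambda,\mathcal L_\lambda\rho_t). \tag{30}$$

**Step 3: minimizers are slow.** The entropy balance and the Cauchy–Schwarz inequality give

$$W=\int_{\mathbb R}\!\int\!\!\int\frac{|\nabla\rho_t+\rho_t\nabla U_\lambda|^2}{\rho_t}\,dx\,\mu_t(d\lambda)\,dt\ge\int_{\mathbb R}\!\int\|\nabla\rho_t+\rho_t\nabla U_\lambda\|_{L^1}^2\,\mu_t(d\lambda)\,dt.$$

Take relaxed minimizers with $\tau_j\to\infty$, and shift arbitrary times $t_j\in[0,\tau_j]$ to the origin. Along a subsequence, the protocols converge weakly and the densities converge locally uniformly in every norm of Lemma 1.

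By (29), the limit satisfies $\rho_t=\rho^{\rm eq}_\lambda$ for $\mu_t$-almost every $\lambda$ and almost every $t$. Hence $\dot\rho=0$. By (A2), the limiting protocol is a constant $\bar\lambda$.

Dominated convergence now gives $V_t\to U_{\bar\lambda}$. The function (30) converges in $C^2(\mathcal M)$, locally uniformly in $t$, to

$$\int|\nabla(U_\lambda-U_{\bar\lambda})|^2\rho^{\rm eq}_{\bar\lambda}\,dx.$$

By (A2), this limit has a unique minimum at $\bar\lambda$, with positive definite Hessian. Since $\mathcal M$ is locally convex, (30) eventually has a unique minimizer. That minimizer is continuous in $t$ and close to $\bar\lambda$.

The times $t_j$ were arbitrary. So for large $\tau$, every relaxed minimizer is an ordinary protocol, continuous on $[0,\tau]$. Its oscillation on unit time intervals, including the end jumps, tends to zero uniformly. Since

$$u(t)=\int_0^\infty e^{-s}[\lambda(t)-\lambda(t-s)]\,ds,$$

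we have $\|u\|_\infty\to0$ on $\hat I$.

**Step 4: minimizers are interior.** Equations (16) and (29), with Lemma 2, give $\|u\|_2^2=O(1/\tau)$. So the paths $s\mapsto q(\tau s)$ are bounded in $H^1(0,1)$. They lie in $\mathcal M$ by convexity. Any weak limit $\bar\gamma$ is also a uniform limit, and it joins $\lambda_i$ to $\lambda_f$.

For $\chi\in C_c^\infty(0,1)$, put $u_\chi=\tau^{-1}\chi(t/\tau)$. Positivity of $\mathcal K$ gives

$$\tfrac12(u,\mathcal Ku)\ge(u,\mathcal Ku_\chi)-\tfrac12(u_\chi,\mathcal Ku_\chi).$$

Multiply by $\tau$ and use (16), (28) and (29). In the limit,

$$\mathcal T^2\ge\int_0^1\big[2g(\bar\gamma',\chi)-g(\chi,\chi)\big]ds.$$

Taking the supremum over $\chi$ shows that $\bar\gamma$ is a shortest path. Thus, for large $\tau$, optimal protocols stay a fixed distance from $\partial\mathcal M$.

**Step 5: the lower bound in (a), and (b).** An optimal protocol therefore solves (14), with $p=\partial_uG=o(1)$. By Lemma 3, it equals $z^\tau(\cdot;\zeta)$ for some $\zeta=(\lambda_i,\xi)$ with $\xi=o(1)$.

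The corresponding orbit $\gamma$ stays close to the protocol, so it lies in $\mathcal M$. Since $D$ is Lipschitz, (24) and (25) give

$$\min J\le J[\gamma]=W^*_{\rm ex}+O(e^{-c\tau}).$$

Along the orbit $|\dot\gamma|\asymp|\xi|$, so (29) forces $\xi=O(1/\tau)$. The differences in (22) vanish at $\xi=0$ and are controlled in $C^1$. This gives (5).

**Step 6: the upper bound in (a).** The functional $J$ has a minimizer by Tonelli's theorem. Testing with a shortest geodesic gives $\min J\le(\mathcal T^2+o(1))/\tau$. In particular, $\gamma(\tau)\to\lambda_f$.

Repeat Step 4 with the convexity inequality

$$L(\gamma,\dot\gamma)\ge L(\gamma,u_\chi)+\partial_vL(\gamma,u_\chi)\cdot(\dot\gamma-u_\chi).$$

This shows that the minimizer stays a fixed distance from $\partial\mathcal M$, so it is an orbit of $L$. Conservation of energy makes its speed $O(1/\tau)$.

By (27), the free-endpoint condition for this orbit is $\lambda^+(\psi_\tau\zeta)=\lambda_f$. The protocol of $z^\tau(\cdot;\zeta)$ lies in $\mathcal M$, and by (24) it ends within $O(e^{-c\tau})$ of $\lambda_f$. Correcting the last jump costs $O(e^{-c\tau})$. Equation (25) gives

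$$W^*_{\rm ex}\le\min J+O(e^{-c\tau}).$$

This completes (a) and (b).

**Step 7: cycles.** For a slow periodic protocol, let $q$ be the periodic solution of $\dot q=\lambda-q$ on the torus. Let $a$ and $b$ be the periodic solutions of the differential equations in (11) and (13). They exist and are unique by Lemma 1.

The work per period is $\oint\ell\,dt$. It is stationary exactly when $p=\partial_uG$ satisfies $\dot p=\partial_qG$. By the last assertion of Lemma 3, such a solution is some $z^0$. Conversely, each slow periodic orbit of $\psi_t$ gives a periodic $z^0$, which is stationary. Finally,

$$\oint\ell\,dt=\oint(L+\dot R^-)\,dt=\oint L\,dt. \qquad ∎$$

## Appendix F. The coefficients: proofs of Theorems 2 and 3

**Equation (9).** We have $\langle f_\mu\phi_v\rangle=(gv)_\mu$. So the projection of $\phi_v$ onto the conjugate forces has squared norm $(gh^{-1}g)(v,v)$. Subtracting this from (26) gives (9).

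Consequently $k=h$ exactly when $\phi_v^\perp=0$ for all $v$. This says that the span of the forces is invariant under $A^{-1}$, or equivalently under $A$.

**Equation (6).** The linearized problem of Appendix D is invariant under $t\mapsto\tau-t$, a symmetry familiar from weak driving [11]. Its unique maximizer has the same symmetry. So the linearized protocol at $t=\tau/2$ equals

$$\tfrac12\nu(\mathbb R)=\tfrac12(\tau v+k^{-1}\xi)+o(1).$$

By (22), it also equals $\frac12\tau v+\partial_v\eta(\gamma,0)\,v+o(1)$. Since $\xi=2gv$, this proves (6).

**Equation (8).** The linearization of $z^-$ solves the Wiener–Hopf equation $\mathcal Ku=2gv$ on $[0,\infty)$, and $u-v$ decays exponentially. The symbol is $\hat K(\omega)=2(1+\omega^2)\hat g(\omega)$.

We use the following theorem of Gohberg and Krein [21]. Suppose a uniformly positive definite matrix symbol is a constant plus the Fourier transform of an integrable kernel. Then it factors as $K(i\omega)^*K(i\omega)$, where $K(s)$ and $K(s)^{-1}$ are constants plus Laplace transforms of integrable kernels on $[0,\infty)$.

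Inverting the two factors in turn shows that the Laplace transform of $u$ is $s^{-1}K(s)^{-1}K(0)v$. By (6) and $\lambda=q+u$,

$$k^{-1}gv=v+\int_0^\infty(u-v)\,dt.$$

Therefore

$$K(s)^{-1}K(0)=1+s(k^{-1}g-1)+o(s).$$

The function $\ln|\det K(s)|$ is bounded and harmonic in the right half-plane, with boundary values $\frac12\ln\det\hat K$. Poisson's formula, as $s\downarrow0$, gives

$$\operatorname{tr}(k^{-1}g)-m=\frac1\pi\int_0^\infty\ln\frac{\det\hat K(0)}{\det\hat K(\omega)}\,\frac{d\omega}{\omega^2}.$$

Since $\int_0^\infty\omega^{-2}\ln(1+\omega^2)\,d\omega=\pi$, this is (8).

**Equation (7).** Consider $z^0$ with small $s=|\xi|$. We have $\dot\gamma=O(s)$ and $\dot\xi=O(s^2)$, so each time derivative gains a factor $s$.

We first expand the power, as in [8, 9]. Put $f=f_{\dot\lambda}$ and $\phi=\phi_{\dot\lambda}$, and write $\rho=\rho^{\rm eq}_\lambda(1-\phi)+a_2$. Then

$$\dot a_2=\mathcal L_\lambda a_2+\partial_t(\rho^{\rm eq}_\lambda\phi).$$

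Lemma 1, applied to this equation and to its time derivative, gives $a_2=O(s^2)$ and $\dot a_2=O(s^3)$. The power is therefore

$$\begin{aligned}
-(f,\rho)&=g(\dot\lambda,\dot\lambda)+(\phi,\mathcal L_\lambda a_2)\\
&=g(\dot\lambda,\dot\lambda)-\mathcal C(\dot\lambda)-\tfrac12\tfrac d{dt}\langle\phi^2\rangle+O(s^4).
\end{aligned}\tag{31}$$

By the definitions of $\ell$ and $L$, the power also equals $L+\dot R$, where

$$R=R^-+(U_\lambda-U_q,\rho).$$

The quantity $R$ is the limit, as $T\to\infty$, of the work done by $z^-$ up to time $T$ minus the work done by $z^0$ on $[0,T]$. The work of $z^-$ includes its initial jump.

To find the quadratic part of $R$, let $\nu$ be the derivative of the linearized protocol of $z^-$. It equals $v\,dt$ plus an exponentially decaying measure. Put $\Psi_{\mu\nu}(t)=\langle f_\mu e^{-|t|A}f_\nu\rangle$. Stationarity of the linearized problem gives $\Psi*\nu=2gv$ on $[0,\infty)$.

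By (16) and (17), the quadratic part of the work of $z^-$ up to time $T$ is

$$\begin{aligned}
\tfrac12\iint_{[0,T]^2}\Psi\,d\nu\,d\nu&=g\big(v,\nu[0,T]\big)-\tfrac12\iint_{[0,T]\times(T,\infty)}\Psi\,d\nu\,d\nu\\
&=Tg(v,v)+\Sigma(v,v)-\tfrac12\langle\phi_v^2\rangle+o(1).
\end{aligned}$$

The quadratic part of the work of $z^0$ is $Tg(v,v)$. Hence

$$R=\Sigma(v,v)-\tfrac12\langle\phi_v^2\rangle+O(s^3).$$

Finally, $\lambda=\gamma+\eta$ and $\nabla^g_t\dot\gamma=O(s^3)$. The first variation formula and (6) give

$$g_\lambda(\dot\lambda,\dot\lambda)=g_\gamma(\dot\gamma,\dot\gamma)+2\tfrac d{dt}\Sigma(\dot\gamma,\dot\gamma)+O(s^4).$$

Substituting into (31) and subtracting $\dot R$ gives

$$L=g(\dot\gamma,\dot\gamma)-\mathcal C(\dot\gamma)+\tfrac d{dt}\Sigma(\dot\gamma,\dot\gamma)+O(s^4).$$

This is (7), and Theorem 2 is proved. ∎

**Proof of Theorem 3.** Put $\varepsilon=1/\tau$ and $\xi=\varepsilon\bar\xi$, and rescale time to $[0,1]$. The Hamiltonian becomes $\varepsilon^{-2}H(\gamma,\varepsilon\bar\xi)$, which is $C^{r-2}$ down to $\varepsilon=0$. The endpoint condition

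$$\lambda^+\big(\psi_\tau(\lambda_i,\varepsilon\bar\xi)\big)=\lambda_f$$

is then a $C^{r-3}$ equation in $(\varepsilon,\bar\xi)$. At $\varepsilon=0$ it reads $\exp_{\lambda_i}(\frac12g^{-1}\bar\xi)=\lambda_f$. Nonconjugacy makes $\bar\xi_0=2g\bar\gamma'(0)$ a nondegenerate root.

By Steps 4–6, the rescaled initial momenta of optimal protocols, and of minimizers of $J$, are bounded. Their limits generate shortest geodesics, so they converge to $\bar\xi_0$.

By (24), the exact endpoint map of $z^\tau$ converges in $C^1$ to the same exponential map. For large $\tau$ it is therefore injective on a fixed neighborhood of $\bar\xi_0$. This proves uniqueness.

The implicit function theorem also makes $\tau\min J$ a $C^{r-3}$ function of $\varepsilon$. Since $r$ is arbitrary, (4) gives an expansion of $W^*_{\rm ex}$ to all orders. The coefficient of $\varepsilon$ in $\tau\min J$ has three contributions, in which $\Sigma$ is evaluated on $\bar\gamma'$:

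1. The cubic term in (7) gives $-\int_0^1\mathcal C(\bar\gamma')\,ds+\Sigma|_1-\Sigma|_0$.
2. The endpoint of the orbit moves by $-2\varepsilon k^{-1}g\bar\gamma'(1)$, which contributes $-4\Sigma|_1$ to the quadratic action.
3. The divergence gives $2\Sigma|_1$.

Their sum is the coefficient in (10). ∎
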